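# The Privacy of Secure Aggregation When Users Remember Their Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with distributed differential privacy (DP), each of $n$ users clips an update and adds a small share of Gaussian noise, and only the sum is revealed. The rounds are usually accounted for as composed Gaussian mechanisms. In methods such as DP-FedNew, however, the noisy message also enters a local state, so later updates can cancel earlier noise. We determine what clipping, noise and aggregation guarantee in this situation. If one user's messages, seen in the clear, have Gaussian privacy parameter $\mu$, the usual accounting gives $\mu/\sqrt n$. We show that the worst case over stateful update rules is $e^{(1+o(1))\mu}/\sqrt n$, up to logarithmic factors in $1/\delta$, until privacy is lost at the sharp threshold $\mu=\frac12\log n$. The upper bound holds for every dimension and number of rounds. The lower bound holds whenever there are at least $\mu^2$ rounds.

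## Keywords

Differential Privacy, Federated Learning, Secure Aggregation, Privacy Amplification, Stateful Clients, Couplings

## 1 Introduction

Secure aggregation lets federated learning approach the accuracy of a trusted curator. The noise variances of $n$ users add up, so each user can add $\sqrt n$ times less noise than local DP requires [11]. If updates depend only on local data and earlier broadcasts, composition extends this guarantee to a whole training run.

Many optimizers also keep a local state. The second-order method DP-FedNew of Krouka, Koskela and Kulkarni [12], which builds on FedNew [6], adds each noisy message to a dual variable that determines the next update. Its user-level version clips the entire update and is accounted for as a composition of Gaussian mechanisms, because the dual variable comes from earlier rounds. Under secure aggregation, though, that variable is never released. It contains the noise that is supposed to protect the other users.

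This suggests a question that does not depend on the optimizer. *If every update is clipped and receives fresh noise, but may depend on its sender's earlier noise, how much privacy does aggregation provide?*

Guarantees for aggregated messages have also been stated for control variates [14], private ADMM [4] and multiple local steps [10]. The need for a separate proof in the last case was noted in [13]. To our knowledge, these analyses do not quantify the dependence between a user's state and its past noise. Known attacks use inconsistent broadcasts [15] or sybil users that omit their noise [3]. In our setting every user adds its full share.

The closest general tool is amplification by shuffling, which turns local $\varepsilon_0$-DP into $\varepsilon=O\big(e^{\varepsilon_0/2}\sqrt{\log(1/\delta)/n}\big)$ and has a version for approximate DP [7]. It can be applied to whole trajectories if users ignore the broadcasts. A Gaussian trajectory has $\varepsilon_0\gtrsim\mu^2$, so this approach stops at $\mu=O(\sqrt{\log n})$. It also does not cover users who speak repeatedly and react to one another.

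Our proofs borrow three ideas. Coupling two processes by shifting their noise is familiar from stochastic analysis [2] and amplification by iteration [8]. Bounding moments of a sparse mixture through overlaps of random sets is standard in hypothesis testing [1], and related mixtures occur in privacy accounting [9]. Our lower bound is an amplitude-limited relative of the Schalkwijk–Kailath feedback code [17].

**Our Contributions.**

- We prove that aggregation amplifies privacy for all clipped stateful update rules, with $\varepsilon\le e^{(1+o(1))\mu}\log^{3/2}(1/\delta)/\sqrt n$ (Theorem 8). No convexity or continuity is assumed.
- We give a one-dimensional protocol that attains this exponent (Theorem 11). For $T\ge\log^2n$ rounds, the noise multiplier needed to protect all stateful protocols is therefore $(2+o(1))\sqrt{nT}/\log n$ (Corollary 12).
- We show that the effect is already present in user-level DP-FedNew with convex losses. Its stated guarantee fails in the worst case, and we give a replacement that is tight as $n\to\infty$ (Proposition 4).

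## 2 Background

### 2.1 Differential Privacy

Logarithms are natural and vector norms are Euclidean. The map $\mathrm{clip}_C$ is the projection onto the ball of radius $C$.

**Definition 1.** *A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in A)+\delta$ for all neighbors $D,D'$ and all events $A$. It is $\mu$-GDP if it satisfies every $(\varepsilon,\delta)$ guarantee that the pair $\mathcal N(0,1),\mathcal N(\mu,1)$ satisfies.*

An $(\varepsilon,\delta)$ guarantee bounds the total variation distance $\mathrm{TV}$ between the two output laws by $\varepsilon+\delta$.

**Lemma 2** (Dong et al. [5]). *An adaptive composition of Gaussian mechanisms, whose ratios of sensitivity to noise standard deviation are at most $\mu_1,\dots,\mu_T$, is $(\sum_k\mu_k^2)^{1/2}$-GDP.*

### 2.2 Changes of Measure

We use three standard facts [16].

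- **Girsanov's theorem.** Let $W$ be a multidimensional Brownian motion on a bounded interval, and let $\phi$ be bounded and progressively measurable. Then $\exp\big(\int_0^t\phi\cdot dW-\frac12\int_0^t\|\phi\|^2\big)$ is a martingale of mean one. Under the measure whose density is its final value, $W-\int\phi$ is a Brownian motion.
- **Doob's inequality.** A nonnegative continuous martingale satisfies $\mathbb P(\sup_{t\le S}L(t)>z)\le z^{-r}\,\mathbb EL(S)^r$ for $r\ge1$.
- **The exponential inequality.** A continuous martingale with quadratic variation $\langle L\rangle$ satisfies $\mathbb P\big(|L(S)-L(0)|\ge x,\ \langle L\rangle_S\le v\big)\le2e^{-x^2/(2v)}$.

## 3 DP-FedNew and Stateful Protocols

We study the following class of algorithms.

**Definition 3.** *In a stateful protocol, user $i\in[n]$ sends in round $k\in[T]$ the message*

$$\widetilde y_i^k=v_i^k+E_i^k,\qquad\|v_i^k\|\le C,\qquad E_i^k\sim\mathcal N\Big(0,\frac{C^2\sigma^2}{n}I_d\Big),$$

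*with independent noise vectors. The average $y^k=\frac1n\sum_i\widetilde y_i^k$ is broadcast. The update $v_i^k$ is any measurable function of the user's data, its own earlier messages and $y^1,\dots,y^{k-1}$. The output is the transcript $(y^1,\dots,y^T)$.*

Neighboring inputs differ in the update rule of one user, say user 1. Theorem 8 allows an arbitrary change of this rule. The lower bounds use only *zero-out* neighbors, for which one of the two inputs has $v_1^k=0$ in all rounds. Rules may also use random seeds that are independent of the data and the noise, since we can condition on them.

The main parameter is

$$\mu=\sqrt{nT}/\sigma.$$

For zero-out neighbors, Lemma 2 shows that publishing every individual message is $\mu$-GDP. If the updates ignore the users' own earlier messages, the transcript is $(\mu/\sqrt n)$-GDP.

User-level DP-FedNew [12, Algorithm 1] is the stateful protocol

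$$v_i^k=\mathrm{clip}_C\Big(\big(H_i^k+(\alpha+\rho)I\big)^{-1}\big(g_i^k-\lambda_i^{k-1}+\rho y^{k-1}\big)\Big),\qquad\lambda_i^k=\lambda_i^{k-1}+\rho(\widetilde y_i^k-y^k).\tag{3.1}$$

Here $\alpha,\rho>0$ and $\lambda_i^0=y^0=0$. The local gradient $g_i^k$ and Hessian $H_i^k$ are evaluated at a model determined by the earlier broadcasts. The guarantee stated in [12] is $(\sqrt T/\sigma)$-GDP.

**Proposition 4.** *Let $n\ge2$, $\kappa=\rho/(\alpha+\rho)$ and*

$$\mu_*=\frac1\sigma\Big(\sum_{k=1}^T\big(1+\kappa(k-1)\big)^2\Big)^{1/2}.$$

*With convex losses and zero-out neighbors, the transcript of (3.1) is $\sqrt{n/(n-1)}\,\mu_*$-GDP. Conversely, fix all parameters except $n$, and let $\mu'<\mu_*$. There are linear losses for which the transcript is not $\mu'$-GDP once $n$ is large.*

We have $\mu_*>\sqrt T/\sigma$ for every $T\ge2$, and $\mu_*$ grows like $T^{3/2}$. The loss is only polynomial because (3.1) is a Lipschitz function of the running sum of the messages. From now on we assume nothing beyond Definition 3.

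## 4 Privacy Analysis of Stateful Protocols

### 4.1 Continuous-Time Description

Put $\Delta=n/\sigma^2$ and $u_i^k=v_i^k/C$. We can write

$$\frac{\Delta}{C}\,\widetilde y_i^k=\Delta u_i^k+W_i(k\Delta)-W_i((k-1)\Delta),\qquad\|u_i^k\|\le1,\tag{4.1}$$

where $W=(W_1,\dots,W_n)$ consists of independent $d$-dimensional Brownian motions on $[0,\mu^2]$. Let $P$ be the law of $W$. Let $\mathcal T_D(W)$ be the transcript on input $D$ with noise $W$. We write $u_i(t)=u_i^k$ for $t\in[(k-1)\Delta,k\Delta)$.

The idea of the proof is as follows. We run the protocol on both inputs and shift the noise of a few *helpers* so that the two sums agree. A helper then has different states in the two runs, so its later updates differ too, and more helpers must absorb that difference. If each helper serves for time $\ell$, their number grows to $e^{O(\mu^2/\ell)}$. Each one can be hidden by choosing it at random among $e^{O(\ell)}$ users. The two costs balance at $\ell\approx\mu$.

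### 4.2 Hiding the Helpers

The shift of one helper will depend on the identities and noise of all the others. The next definition allows this.

**Definition 5.** *Let $(G_s)$ be disjoint nonempty subsets of $[n]$, and let $M_s\ge1$ satisfy $\sum_sM_s/|G_s|\le\eta^2$. For each selection $\iota\in\prod_sG_s$ and each $s$, let $\phi_s^\iota$ be a progressively measurable functional of $W$ such that $\|\phi_s^\iota\|\le4$ and, for all $t$,*

$$L_s^\iota(t):=\exp\Big(\int_0^t\phi_s^\iota\cdot dW_{\iota_s}-\frac12\int_0^t\|\phi_s^\iota\|^2\Big)\le M_s.$$

*Put $L(t)=\mathbb E_\iota\prod_sL_s^\iota(t)$, with $\iota$ uniform. We call the law with density $L(\mu^2)$ with respect to $P$ an $\eta$-hidden perturbation.*

**Lemma 6.** *Let $Q$ be an $\eta$-hidden perturbation with $\eta\le1/2$. For $x\in(0,1)$ put*

$$\beta=2\exp\Big(-\frac{x^2}{1750\,\mu^2\eta^2}\Big)+(n+1)\,e^{1-\eta^{-2}}.$$

*Then every event $A$ satisfies*

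$$(1-x)\big(P(A)-\beta\big)\le Q(A)\le(1+x)P(A)+2\sqrt\beta.$$

### 4.3 The Coupling and the Privacy Guarantee

Three refinements give the sharp exponent. We split each shift equally between the two runs, let it decay exponentially, and retire a helper before its likelihood ratio becomes too large. For $\delta\in(0,1/2]$ set

$$m=\max\{4,\lceil\mu\rceil\},\qquad K=m\log\frac{3m^2}{\delta},\qquad b=\sqrt{34m\log(2e^2m)},\qquad\Gamma=2Km^2e^{m+13+b/2}.\tag{4.2}$$

**Lemma 7.** *Let $n\ge\Gamma$, and let $D,D'$ be neighboring inputs of a stateful protocol. There is a pair of random paths $(W,W')$ such that*

$$\mathbb P\big(\mathcal T_D(W)\ne\mathcal T_{D'}(W')\big)\le\delta/3,$$

*and the laws of $W$ and $W'$ are both $\eta$-hidden perturbations with $\eta=\Gamma\sqrt{2/n}$.*

Our main result follows from Lemmas 6 and 7. It does not involve $d$, and it involves $T$ only through $\mu$.

**Theorem 8.** *There is an absolute constant $c$ with the following property. Let $n\ge2$, $0<\delta\le1/n$ and $m=\max\{4,\lceil\mu\rceil\}$. If*

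$$\varepsilon:=\frac{\exp\big(m+c\sqrt{m\log m}\big)\,\log^{3/2}(1/\delta)}{\sqrt n}\le1,$$

*then every stateful protocol is $(\varepsilon,\delta)$-DP.*

**Remark 9.** The theorem covers a server that sends each user a different function of the earlier averages, since this can be absorbed into the rules. It also covers a fixed coalition, not containing user 1, that reveals its data and noise to the server. Treat the coalition's noise as a seed. The remaining $n'$ users then form a stateful protocol with the same $\mu$, and the theorem applies with $n'$ in place of $n$.

## 5 A Matching Lower Bound

We use one coordinate and put $\nu=\min\{\mu,\sqrt T\}$. Assume $\nu\ge4$. We first group the rounds of (4.1) into *stages*.

- If $\Delta\le1$, a stage consists of $\lceil1/\Delta\rceil$ rounds with a constant update, and we add up its messages. Leftover rounds are ignored.
- If $\Delta>1$, a stage is one round. We use updates of size at most $\Delta^{-1/2}$ and divide the messages by $\sqrt\Delta$.

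In both cases we obtain $N$ stages. In stage $k$ a user sends $x^k=hu^k+\zeta^k$, where $u^k\in[-1,1]$ is its choice and $\zeta^k\sim\mathcal N(0,h)$. Moreover,

$$1\le h\le2,\qquad\nu^2-2\le Nh\le\nu^2.$$

**Algorithm 1** Noise-cancelling update rule.

1. Set $w_k=\exp\sqrt{h(N-k)}$ for $k\in[N]$, and $Z^0=0$.
2. For $k=1,\dots,N$:
   - choose $u^k=\mathrm{clip}_1\big(-Z^{k-1}/(hw_k)\big)$;
   - send $x^k=hu^k+\zeta^k$;
   - update $Z^k=Z^{k-1}+w_kx^k$.

This rule is close to (3.1) with a zero loss and no broadcast terms. The variable $\lambda^k=Z^k/w_{k+1}$ obeys $\lambda^k=\frac{w_k}{w_{k+1}}(\lambda^{k-1}+x^k)$, so it is a dual variable that is slightly inflated in each stage.

Without feedback, the standard deviation of $Z^N$ would be exponential in $\nu$. With feedback it is polynomial.

**Lemma 10.** *Algorithm 1 satisfies $\mathbb E(Z^N)^2\le e^{12}\nu^2(\nu+2)$.*

**Theorem 11.** *There are absolute constants $c',c''>0$ with the following property. Whenever $\nu\ge4$, some stateful protocol has zero-out neighbors whose transcripts satisfy*

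$$\mathrm{TV}\ge c'\min\Big\{1,\frac{e^\nu}{\sqrt{\nu n}}\Big\}\qquad\text{and}\qquad\mathrm{TV}\ge1-c''\Big(n\nu e^{-2\nu}+\frac1\nu\Big).$$

Since $\mathrm{TV}\le\varepsilon+\delta$, the first bound shows that the exponent in Theorem 8 is optimal when $T\ge\mu^2$. The second locates the point at which privacy is lost.

**Corollary 12.** *Fix $\varepsilon>0$, $a\ge1$ and $\tau\in(0,1)$. Let $n\to\infty$ with $\delta=n^{-a}$, $T\ge\log^2n$ and arbitrary $d$.*

1. *If $\sigma\ge(2+\tau)\sqrt{nT}/\log n$, then for large $n$ every stateful protocol is $(\varepsilon,\delta)$-DP.*
2. *If $\sigma\le(2-\tau)\sqrt{nT}/\log n$, then some stateful protocols have $\mathrm{TV}\to1$.*

**Table 1:** Noise multiplier needed in the worst case, in the setting of Corollary 12.

| Update rules | Adversary sees | $\sigma$ |
|---|---|---|
| functions of data and broadcasts | averages | $\Theta(\sqrt{T\log n})$ |
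| stateful | averages | $(2+o(1))\sqrt{nT}/\log n$ |
| either kind | all messages | $\Theta(\sqrt{nT\log n})$ |

## 6 Concluding Remarks

When users remember their noise, clipping and secure aggregation still amplify privacy, but the worst-case saving in noise falls from $\sqrt n$ to order $\log^{3/2}n$. A larger saving must use the structure of the update rule, as Proposition 4 does. Computing the state from the clipped update before noise is added restores the usual accounting, although it changes the optimizer.

The constant in Theorem 8 is not optimized, and the bound is not intended for calibrating systems with a few hundred users. The lower bounds are worst-case constructions and do not measure leakage in the experiments of [12]. We leave open the lower-order term in the exponent and the sharp dependence on $T$ when $T<\mu^2$.

## A Proof of Proposition 4

**Upper bound.** Let $D'$ be the input in which user 1 is zeroed out. Given a run on $D$, define a run on $D'$ in which user 1 keeps its noise and every user $i\ge2$ sends $\widetilde y_i^k+v_1^k/(n-1)$. The averages agree, and hence so do the gradients and Hessians of users $i\ge2$.

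Before round $k$, the dual variables of such a user differ by at most $\rho(k-1)C/(n-1)$. The inverse in (3.1) has norm at most $1/(\alpha+\rho)$, and clipping is nonexpansive. The two updates therefore differ by at most $\kappa(k-1)C/(n-1)$.

Thus the round-$k$ noise of the second run is the original noise plus a shift. The norm of this shift, taken over all users together, is at most $(1+\kappa(k-1))C/\sqrt{n-1}$. The original noise can be recovered from the shifted noise round by round, so the shift is a function of the earlier shifted noise.

By Lemma 2, the laws of the shifted and unshifted noise satisfy the GDP bound with parameter $\sqrt{n/(n-1)}\,\mu_*$. Running the protocol on $D'$ maps these laws to the transcript laws on $D$ and $D'$, respectively.

**Lower bound.** Take $d=1$. Users $i\ge2$ have zero loss. In $D$, user 1 has a linear loss with slope $(\alpha+\rho)(T+1)C$.

With probability tending to one, all $|E_i^k|\le n^{-1/3}$. On this event, induction on $k$ shows that $y^k$, and $v_i^k$ and $\lambda_i^k$ for $i\ge2$, are $O(n^{-1/3})$ on both inputs, uniformly in $i$. For large $n$, users $i\ge2$ are therefore never clipped. On $D$ we also have $|\lambda_1^{k-1}|\le\rho(T-1)C+o(1)$, which gives $v_1^k=C$ in every round.

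Since $\sum_{i\ge2}\lambda_i^{k-1}=\rho\sum_{j<k}(y^j-\widetilde y_1^j)$, summing (3.1) over $i\ge2$ gives

$$R^k:=ny^k-\kappa(n-1)y^{k-1}+\kappa\sum_{j<k}y^j=\widetilde y_1^k+\kappa\sum_{j<k}\widetilde y_1^j+\sum_{i\ge2}E_i^k.$$

The vector $(R^k)$ is a function of the transcript. It converges in law to a Gaussian with covariance $C^2\sigma^2I_T$. The limiting mean is $\big(C(1+\kappa(k-1))\big)_k$ on $D$ and zero on $D'$. These means are $\mu_*$ standard deviations apart, so a half-space test violates $\mu'$-GDP for large $n$. □

## B Proof of Lemma 6 (Hiding the Helpers)

For $i\in G_s$ define

$$L^{(i)}(t)=\mathbb E_\iota\Big[\prod_{s'\ne s}L_{s'}^\iota(t)\ \Big|\ \iota_s=i\Big].$$

A product of factors driven by distinct users is a single exponential of the form in Girsanov's theorem. This remains true if the factors belong to different selections. In particular, $L$ and all $L^{(i)}$ are nonnegative $P$-martingales of mean one.

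**Moments.** Let $\Lambda$ be one of these martingales and let $r$ be a positive integer. We claim that

$$\mathbb E_P\Lambda(\mu^2)^r\le e^{r^2\eta^2}.\tag{B.1}$$

Expand the power using independent selections $\iota^1,\dots,\iota^r$. For each group $G_s$ that contributes a factor, call $(a,s)$ a *repeat* if $\iota_s^a\in\{\iota_s^1,\dots,\iota_s^{a-1}\}$. Bound the factor of every repeat by $M_s$. The remaining factors are driven by distinct users, so their product has $P$-mean one.

Given the earlier choices, $(a,s)$ is a repeat with probability at most $r/|G_s|$. Hence the moment is at most $\prod_s(1+rM_s/|G_s|)^r$, which proves (B.1).

Take $r=\lfloor\eta^{-2}\rfloor$. By Doob's inequality, each martingale exceeds $e^2$ with probability at most $e^{-2r+r^2\eta^2}\le e^{-r}$. Outside an event of probability $(n+1)e^{1-\eta^{-2}}$, all of them are therefore at most $e^2$ at all times.

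**Quadratic variation.** We have $dL=\sum_i\psi_i\cdot dW_i$, where $\psi_i=0$ outside the groups and, for $i\in G_s$,

$$\psi_i=\mathbb E_\iota\Big[\mathbf 1\{\iota_s=i\}\,\phi_s^\iota\prod_{s'}L_{s'}^\iota\Big].$$

The bounds $\|\phi_s^\iota\|\le4$ and $L_s^\iota\le M_s$ give

$$\|\psi_i\|\le\frac{4M_s}{|G_s|}L^{(i)},\qquad\sum_{i\in G_s}\|\psi_i\|\le4L.$$

Multiply these bounds and sum over the groups. When all the martingales are at most $e^2$, we get $\sum_i\|\psi_i\|^2\le16e^4\eta^2$, and so $\langle L\rangle_{\mu^2}\le16e^4\mu^2\eta^2$. Since $32e^4<1750$, the exponential inequality yields

$$P\big(|L(\mu^2)-1|>x\big)\le\beta.$$

The lower bound on $Q(A)$ follows by integrating over the complement of this event. For the upper bound, Cauchy–Schwarz and (B.1) show that the event has $Q$-probability at most $(e^{4\eta^2}\beta)^{1/2}\le2\sqrt\beta$. □

## C Proof of Lemma 7 (The Coupling)

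### C.1 The Schedule

Starting from time zero, take consecutive half-open intervals $I_0,\dots,I_{m^2-1}$ of lengths $\ell_j=2(m^2-j)/m^2$. Their total length is $m^2+1$, so they cover $[0,\mu^2]$.

Cohort $j$ consists of $K_j=\lceil Ke^{j/m}\rceil$ *slots*. A slot $s$ in cohort $j$ has amplitude $a_s(t)=0$ before $I_j$, and

$$a_s(t)=2\,\frac{m+1}{m-1}\,e^{-(l-j)/m}\qquad(t\in I_l,\ l\ge j).$$

Thus $a_s\le4$. The lengths decrease and $(1-e^{-2/m})^{-1}\le1+m/2$, so

$$\int a_s^2\le4\Big(m-\frac jm\Big)\Big(\frac{m+1}{m-1}\Big)^2\Big(1+\frac2m\Big)\le4\Big(m-\frac jm\Big)+52\le17m.\tag{C.1}$$

Here we used $(\frac{1+z}{1-z})^2(1+2z)\le1+13z$ on $[0,1/4]$. This holds at both endpoints, and the left side is convex.

Put $M_s=\exp(b+26+2m-2j/m)$. Since $K_j\le2Ke^{j/m}$, we have $\sum_s\sqrt{M_s}\le\Gamma$. We can therefore choose disjoint groups $G_s\subset[n]$ of sizes $\lfloor n\sqrt{M_s}/\Gamma\rfloor$. As $n\ge\Gamma$, each size is at least $n\sqrt{M_s}/(2\Gamma)$, and

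$$\sum_s\frac{M_s}{|G_s|}\le\frac{2\Gamma^2}{n}=\eta^2.\tag{C.2}$$

Choose $\iota$ uniformly from $\prod_sG_s$. User $\iota_s$ is the helper in slot $s$.

### C.2 The Two Runs

Let $B$ have law $P$ and be independent of $\iota$. Users who are not helpers get $W_i=W_i'=B_i$. Helpers get

$$W_{\iota_s}=B_{\iota_s}+\int\phi_s,\qquad W'_{\iota_s}=B_{\iota_s}-\int\phi_s.$$

To define $\phi_s$, let $u_i$ be the updates in the run on $D$ with noise $W$. Let $u_i'$ be those in the run on $D'$ with noise $W'$. Put $X_s(t)=\int_0^t\phi_s\cdot dB_{\iota_s}$. Slot $s$ *retires* when $|X_s|$ reaches $b$, and has $\phi_s=0$ from then on. Let $A(t)$ be the sum of the amplitudes of the unretired slots. For these slots set

$$\phi_s(t)=a_s(t)\,\mathrm{clip}_1\Big(\frac{\sum_i\big(u_i'(t)-u_i(t)\big)}{2A(t)}\Big),\tag{C.3}$$

with $\phi_s(t)=0$ if $A(t)=0$.

The updates in a round are determined before that round starts. The drifts therefore change only at round boundaries, interval boundaries and retirement times. There are finitely many of these, so the construction is a finite pathwise recursion. It needs no continuity of the update rules.

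### C.3 The Marginal Laws

Fix $\iota$. On helper coordinates, $B=W-\int\phi$ and $W'=W-2\int\phi$. The same recursion thus expresses the drifts as progressively measurable functionals $\phi_s^\iota$ of $W$ alone, and the maps $B\mapsto W$ and $W\mapsto B$ are mutually inverse.

By Girsanov's theorem, the conditional law of $W$ has density $\prod_sL_s^\iota(\mu^2)$ with respect to $P$. By the retirement rule and (C.1),

$$\log L_s^\iota(t)=X_s(t)+\frac12\int_0^t\|\phi_s\|^2\le b+\frac12\int a_s^2\le\log M_s.$$

Together with (C.2), this shows that the law of $W$ is an $\eta$-hidden perturbation. The argument for $W'$ is identical, with $-\phi_s$ and $-X_s$ in place of $\phi_s$ and $X_s$.

### C.4 Few Slots Retire

Fix $\iota$, a set $F$ of slots and signs $\chi_s\in\{-1,1\}$. Put $z=b/(17m)$. The process

$$\exp\sum_{s\in F}\Big(z\chi_sX_s-\frac{z^2}{2}\langle X_s\rangle\Big)$$

is a martingale of mean one, since the helpers are distinct. If $X_s(\mu^2)=\chi_sb$ for all $s\in F$, its final value is at least $e^{|F|b^2/(34m)}$ by (C.1). Markov's inequality and a sum over signs give

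$$\mathbb P(\text{all slots in }F\text{ retire})\le\big(2e^{-b^2/(34m)}\big)^{|F|}=(e^2m)^{-|F|}.$$

Let $r=\lceil K_j/m\rceil$. The probability that more than $K_j/m$ slots of cohort $j$ retire is at most

$$\binom{K_j}{r}(e^2m)^{-r}\le\Big(\frac{K_j}{emr}\Big)^r\le e^{-K/m}.$$

With probability at least $1-m^2e^{-K/m}=1-\delta/3$, no cohort loses more than a fraction $1/m$ of its slots. We work on this event from now on.

### C.5 The Transcripts Agree

For $q=e^{-1/m}$ we have

$$\frac{\sum_{i=0}^lq^{2i}}{\sum_{i=0}^lq^i}=\frac{1+q^{l+1}}{1+q}\ge\frac12.$$

Consequently, for $t\in I_l$,

$$A(t)\ge2\Big(1+\frac1m\Big)\sum_{j\le l}Ke^{j/m}q^{l-j}\ge\Big(1+\frac1m\Big)\sum_{j\le l}Ke^{j/m}\ge1+\sum_{j\le l}K_j.\tag{C.4}$$

The last step uses $K\ge2m$.

Suppose the transcripts agree before round $k$, and let $t\in I_l$ lie in that round. Consider a user who is neither user 1 nor a helper in cohorts $0,\dots,l$. This user has the same rule, the same earlier noise and the same earlier broadcasts in both runs, so $u_i(t)=u_i'(t)$. Every other user satisfies $\|u_i'(t)-u_i(t)\|\le2$.

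By (C.4), the clipping in (C.3) is inactive. Hence $2\sum_s\phi_s=\sum_i(u_i'-u_i)$ throughout the round, and

$$\sum_i(u_i\,dt+dW_i)=\sum_i(u_i'\,dt+dW_i').$$

By (4.1), the averages in round $k$ agree. Induction on $k$ completes the proof. □

## D Proof of Theorem 8

Let $\eta=\Gamma\sqrt{2/n}$ and $x=\varepsilon/3$. From (4.2),

$$\Gamma\le\exp\big(m+O(\sqrt{m\log m})\big)\log(1/\delta).$$

Given any absolute constant $c_1$, we can therefore choose $c$ so that

$$1\ge\varepsilon\ge c_1m\eta\sqrt{\log(1/\delta)}.$$

For large $c_1$ this implies $\eta\le1/2$, and hence $n\ge\Gamma$. Since $\mu\le m$ and $2\le n\le1/\delta$, the quantity in Lemma 6 satisfies

$$\beta\le2\delta^{c_1^2/15750}+e(n+1)\delta^{c_1^2}\le\delta^2/64,$$

again for large $c_1$.

Let $A$ be a set of transcripts, with probabilities $p$ on $D$ and $p'$ on $D'$. Apply Lemma 6 to the law of $W$, then Lemma 7, and then Lemma 6 to the law of $W'$:

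$$(1-x)(p-\beta)\le\mathbb P\big(\mathcal T_D(W)\in A\big)\le\mathbb P\big(\mathcal T_{D'}(W')\in A\big)+\frac\delta3\le(1+x)p'+2\sqrt\beta+\frac\delta3.$$

For $x\le1/3$ we have $(1+x)/(1-x)\le e^{3x}$ and $1/(1-x)\le3/2$. Thus

$$p\le e^\varepsilon p'+4\sqrt\beta+\delta/2\le e^\varepsilon p'+\delta.\qquad\square$$

## E Proofs for Section 5

### E.1 Proof of Lemma 10

Define

$$\xi_k=\sum_{j\ge k}w_j\zeta^j,\qquad V_k=\mathrm{Var}\,\xi_k=h\sum_{j\ge k}w_j^2,\qquad F_k=h\sum_{j>k}w_j.$$

Let $k$ be the last stage with $u^k>-1$. It exists because $u^1=0$. At this stage $Z^{k-1}+hw_ku^k\le0$, and all later updates equal $-1$. Hence $Z^N\le\xi_k-F_k$. The symmetric argument bounds $-Z^N$, so on every sample path

$$(Z^N)^2\le\sum_{k=1}^N(|\xi_k|-F_k)_+^2.$$

For $\xi\sim\mathcal N(0,V)$ and $F\ge0$,

$$\mathbb E(|\xi|-F)_+^2=\frac{2}{\sqrt{2\pi V}}\int_0^\infty z^2e^{-(z+F)^2/(2V)}\,dz\le Ve^{-F^2/(2V)}.$$

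Now fix $k$ and put $r=\sqrt{h(N-k)}\le\nu$. Comparing the sums with integrals gives

$$F_k\ge\int_0^{r^2}e^{\sqrt t}\,dt-he^r\ge(2r-4)e^r,\qquad V_k\le\int_0^{r^2}e^{2\sqrt t}\,dt+he^{2r}\le(r+2)e^{2r}.$$

Therefore

$$\frac{F_k^2}{2V_k}\ge\frac{2(r-2)_+^2}{r+2}\ge2r-12.$$

Each of the $N\le\nu^2$ terms thus has expectation at most $e^{12}(\nu+2)$. □

### E.2 Proof of Theorem 11

Users $2,\dots,n$ run Algorithm 1. User 1 chooses $u^k=1$ in every stage on $D$, and $u^k=0$ on $D'$. From the transcript we compute $\sum_kw_k\sum_ix_i^k$. If this statistic has the law of $R$ on $D'$, it has the law of $R+F_0$ on $D$, where $F_0=h\sum_kw_k$.

With $r=\sqrt{h(N-1)}\ge\sqrt{\nu^2-4}\ge\nu-1$, we get

$$F_0\ge\int_0^{r^2}e^{\sqrt t}\,dt\ge2(r-1)e^r\ge\nu e^{\nu-1}.$$

The users ignore the broadcasts and are independent. User 1 contributes variance $V_1\le(\nu+2)e^{2\nu}$, and Lemma 10 bounds the contribution of every other user. The standard deviation $v$ of $R$ therefore satisfies

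$$\frac{v^2}{F_0^2}=O\Big(n\nu e^{-2\nu}+\frac1\nu\Big).\tag{E.1}$$

Thresholding at $\mathbb ER+F_0/2$ and applying Chebyshev's inequality gives $\mathrm{TV}\ge1-8v^2/F_0^2$. This is the second claim.

For the first claim, the interval $(\mathbb ER-2v,\mathbb ER+2v]$ has probability at least $3/4$. It is covered by $\lceil4v/F_0\rceil$ intervals of the form $(t-F_0,t]$. For one of these,

$$\mathrm{TV}\ge\mathbb P(R+F_0>t)-\mathbb P(R>t)=\mathbb P(t-F_0<R\le t)\ge\frac{3/4}{1+4v/F_0}.$$

Substituting (E.1) completes the proof. □

### E.3 Proof of Corollary 12

In the first case, $\mu\le(\log n)/(2+\tau)$. Theorem 8 gives the privacy parameter $n^{1/(2+\tau)-1/2+o(1)}$, which tends to zero.

In the second case, both $\mu$ and $\sqrt T$ are at least $(\log n)/(2-\tau)$, and hence so is $\nu$. Thus $n\nu e^{-2\nu}+1/\nu\to0$, and Theorem 11 gives $\mathrm{TV}\to1$. □
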